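# Convergence without a Triggering Rule: The Sharp Poisson Sampling Rate for Hopfield and Generic Analytic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study analytic neural networks in which each neuron holds its synaptic feedback constant between its own event times. No triggering rule is used: the event times are independent Poisson processes. Suppose that the sampling rate plus the leak rate of each neuron exceeds its self-inhibition at every equilibrium. We prove that the state then approaches the set of equilibria almost surely. For every symmetric Hopfield network, and for every analytic cost with almost every input, the trajectory also has finite length and converges to one equilibrium. The condition places no bound on the number of neurons or on the coupling between different neurons. In particular, a symmetric Hopfield network with zero diagonal converges at every positive sampling rate. Without self-inhibition, one sample per neuron per leak time retains at least a quarter of the convergence exponent of the continuous network at a nondegenerate minimum. The threshold is sharp: for any rate strictly below it, some Hopfield network with a convex cost almost surely fails to converge.

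**Index Terms.** Analytic neural network, complete stability, Poisson sampling, Łojasiewicz inequality.

## I. Introduction

The subject of this paper is the network
$$
\dot x=-Dx-\nabla f(y)+\theta,\qquad y=g(\Lambda x). \tag{1}
$$
Here $x\in\mathbb R^n$ is the state, $D=\operatorname{diag}(d_i)$ and $\Lambda=\operatorname{diag}(\lambda_i)$ have positive diagonals, and $\theta$ is a constant input. The activation $g(s)=1/(1+\mathrm e^{-s})$ acts componentwise, and the cost $f$ is real analytic near $[0,1]^n$.

The choice $f(y)=-\frac12y^\top Wy$ with $W=W^\top$ gives Hopfield's graded network [4], the continuous counterpart of his model with one-at-a-time updates [3]. Multilinear costs are used in combinatorial optimisation [5]. Forti and Tesi [6] deduced from the Łojasiewicz inequality [7] that every trajectory of (1) has finite length, even when the equilibria are not isolated.

System (1) needs continuous communication. Lu, Zheng, Yi and Chen [1], [2] therefore let each neuron refresh its feedback only at its own event times. Their aim was convergence with rare events that are distributed, asynchronous and mutually independent. Their rule, in the spirit of [9], keeps the sampling error small enough for the energy to decrease. However, its thresholds contain a sum over the whole network, and its errors must be monitored or predicted. Their bound on the inter-event times also deteriorates with the size and the coupling. Some such price seems natural, since delayed feedback can make a symmetric network oscillate [8].

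We show that in the same model the events need not depend on the state at all. Give neuron $i$ an independent Poisson clock of rate $r_i>0$, and call
$$
\kappa_i(x)=\lambda_ig'(\lambda_ix_i)\,\frac{\partial^2f}{\partial y_i^2}(y)
$$
its *self-inhibition*. Our condition is
$$
r_i+d_i>\kappa_i(x^*)\quad\text{for every }i\text{ and every equilibrium }x^*. \tag{2}
$$
It holds for **all** positive rates if $f$ is multilinear, or if the network is a Hopfield network with $W_{ii}\ge0$. We prove three results.

- Under (2), trajectories almost surely approach the equilibrium set. They have finite length for every symmetric Hopfield network, and for every analytic cost with almost every input (Theorem 1).
- At a nondegenerate minimum with $\kappa_i\le0$, the convergence exponent is at least $\frac12\min_i r_i/(r_i+d_i)$ times that of (1), whatever the size and the coupling (Theorem 2).
- If $r+d<\kappa$, there is a Hopfield network with these parameters and a convex cost that almost surely does not converge (Theorem 3).

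Very fast clocks approximate (1), and very slow clocks approximate one-at-a-time updates. Theorem 1 covers the range in between, where many neurons move at once on outdated information and the energy can increase.

Earlier work on random sampling gives nonlinear stability at sufficiently high intensity [10], or an exact spectral test for a given linear system together with local nonlinear consequences [11]. The closest explicit thresholds that we know are Vastola's [12]. They concern the variance of a different model, with impulsive Poisson gradient arrivals and diagonal or circulant Hessians. Serial randomized coordinate descent needs only diagonal information [13], whereas the analysis of its parallel version in [14] restricts the number of overlapping updates. Łojasiewicz arguments for other random algorithms appear in [15], [16].

Our proof borrows three ideas: random staleness acts as momentum [17], a damped oscillator satisfies a fluctuation–dissipation identity [18], and the Łojasiewicz method applies to second-order systems after a correction of the energy [19].

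Section II formulates the problem. Section III states and proves the three theorems. Section IV discusses implementation, Section V gives examples, and Section VI concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1_i$ is the $i$th unit vector, and $\mathbf 1=\sum_i\mathbf 1_i$. The semidefinite order is $\preceq$, and $A^\dagger$ is the pseudoinverse of $A$. Positive constants $c,C$ may change from line to line.

## II. Preliminaries and Problem Formulation

Put $h(x)=\theta-\nabla f(g(\Lambda x))$ and $F(x)=-Dx+h(x)$. The model of [1] is
$$
\dot x_i(t)=-d_ix_i(t)+u_i(t),\qquad u_i(t)=h_i\big(x(t^i_k)\big)\quad\text{for }t\in[t^i_k,t^i_{k+1}). \tag{3}
$$
The sequences $\{t_k^i\}_{k\ge1}$ are independent Poisson processes with rates $r_i$. The state is $z=(x,u)$. We allow any initial $u$, including the usual choice $u(0)=h(x(0))$. Write $R=\operatorname{diag}(r_i)$ and $B=R+D$.

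Since $h$ is bounded, the box $\{|u_i|\le M_0,\ d_i|x_i|\le M_0\text{ for all }i\}$ is forward invariant for large $M_0$. We work in such a box containing $z(0)$.

Let $\mathcal S=\{F=0\}$ be the compact set of equilibria, and let $\varphi_t$ be the flow of (1). Define
$$
w(z)=\big(\|F(x)\|^2+\|u-Dx\|^2\big)^{1/2}.
$$
The zeros of $w$ form the set $\mathcal R=\{(x,Dx):x\in\mathcal S\}$ of *rest states*. The energy
$$
L(x)=f(y)-\theta^\top y+\sum_i\frac{d_i}{\lambda_i}\int_0^{y_i}g^{-1}(s)\,ds
$$
is analytic in $x$. It satisfies $\nabla L=-PF$, where $P(x)=\operatorname{diag}(\lambda_ig'(\lambda_ix_i))$.

**Lemma 1** (Łojasiewicz [7]). *For each $x^*\in\mathcal S$ there are $\nu\in[\frac12,1)$ and $C$ such that $|L(x)-L(x^*)|^\nu\le C\|F(x)\|$ near $x^*$.*

Hence $L$ takes finitely many values on $\mathcal S$. For each such value $\ell$, let $\mathcal R_\ell$ be the set of rest states of energy $\ell$.

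At an equilibrium $x^*$, put $P_*=P(x^*)$ and
$$
A=D+P_*^{1/2}\,\nabla^2f(y^*)\,P_*^{1/2}.
$$
The Jacobian of $F$ at $x^*$ is $-P_*^{-1/2}AP_*^{1/2}$. Condition (2) says that
$$
A_{ii}<r_i+2d_i\quad\text{for all }i. \tag{4}
$$
Join $i$ and $j$ when $A_{ij}\neq0$. The principal submatrices on the connected components of this graph are the *blocks* of $A$.

**Definition 1.** An equilibrium is *split* if one block of $A$ has a negative eigenvalue and another block is positive semidefinite and singular.

**Definition 2.** System (3) is *almost surely convergent with finite length* if, from every initial state, with probability one $\int_0^\infty\|\dot x\|\,dt<\infty$ and $x(t)$ tends to a point of $\mathcal S$.

Given a rest state $z^*=(x^*,Dx^*)$, we use the variables
$$
\zeta=(p,v)=\big(P_*^{1/2}F(x),\ P_*^{1/2}(u-Dx)\big).
$$
The norm $\|\zeta\|$ is comparable to $w$. The linearized dynamics is
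$$
\dot p=-Av,\qquad \dot v=-Dv,\qquad v_i\leftarrow p_i\ \text{ at the events of neuron }i. \tag{5}
$$
Let $\Xi_k$ be its random transition matrix over $[0,k]$, and put $\Xi=\Xi_1$. The mean of (5) evolves by the matrix
$$
M=\begin{pmatrix}0&-A\\ R&-B\end{pmatrix}.
$$

A *schedule* $\omega$ assigns to each neuron finitely many event times in $(0,1]$. Let $\mathcal T_\omega$ be the resulting time-one map of (3). A set is *invariant* if every $\mathcal T_\omega$ maps it into itself. Invariance for (5) is defined in the same way. We write $z_k=z(k)$ and $\Delta V=V(z_1)-V(z_0)$. In estimates of $\Delta V$, the right-hand side is evaluated at $z_0$.

**Lemma 2.** *The following statements hold, with estimates uniform in the schedule.*

1. *The maps $\mathcal T_\omega$ are Lipschitz, and $w(z(t))+\|z(t)-z_0\|\le Cw(z_0)$ for $t\le1$.*
2. *$\mathcal T_\omega z$ is continuous in the event times. If all neurons sample at the times $j/N$, then $\mathcal T_\omega z\to(\varphi_1(x),h(\varphi_1(x)))$ as $N\to\infty$.*
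3. *As $z_0\to z^*$,*
$$
\zeta(z_1)=\Xi\,\zeta(z_0)+o(w),\qquad \Delta L=-\int_0^1p^\top v\,dt+o(w^2),
$$
*where the integral is taken along the solution of (5) starting at $\zeta(z_0)$.*

*Proof.* The difference of two solutions with the same schedule satisfies
$$
\|\delta u(t)\|_\infty\le\|\delta u(0)\|_\infty+C\sup_{s\le t}\|\delta x(s)\|.
$$
Along one solution, $\dot x_i$ decays between events and is reset to $F_i(x)$ at events. Thus
$$
\|\dot x(t)\|_\infty\le\|\dot x(0)\|_\infty+\sup_{s\le t}\|F(x(s))\|_\infty,\qquad \big\|\tfrac d{dt}F\big\|\le C\|\dot x\|.
$$
These bounds do not involve the number of events, so Gronwall's inequality gives 1).

The map $\mathcal T_\omega$ is a composition of flows and mutually commuting resets. For the schedule in 2), $\|u-h(x)\|\le C/N$ after time $1/N$. These facts give 2).

Finally, $\zeta(z(t))$ obeys (5) with $A+o(1)$ in place of $A$, and $\dot L=-F^\top P\dot x$. The same Gronwall argument gives 3). ∎

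By 3), if a locally Lipschitz function of $\zeta$ is homogeneous of degree $j\in\{1,2\}$, its increment can be computed from (5) with error $o(w^j)$. We use this without further comment.

**Lemma 3.** *The set $\Omega$ of limit points of $(z_k)$ is almost surely invariant.*

*Proof.* Fix a countable base of balls. Consider the pairs $O,O'$ in it with $\inf_{z\in O}\mathbb P_z(z_1\in O')>0$. By the conditional Borel–Cantelli lemma [20], almost surely, for all these pairs, infinitely many visits to $O$ imply infinitely many visits to $O'$.

Let $z\in\Omega$ and $O'\ni\mathcal T_\omega z$. The schedules near $\omega$ have positive probability. By Lemma 2, some $O\ni z$ therefore forms such a pair with $O'$. Hence $\mathcal T_\omega z\in\Omega$. ∎

## III. Distributed Poisson-triggered Design

### A. Global Convergence

**Theorem 1.** *Assume (2). From every initial state, almost surely:*

1. *$\dot x(t)\to0$ and $\operatorname{dist}(x(t),\mathcal S)\to0$;*
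2. *either $x(t)$ has finite length, or all its limit points are split equilibria.*

*Moreover, under (2), system (3) is almost surely convergent with finite length in each of the following cases:*

- *(a) $f(y)=-\frac12y^\top Wy+\sum_if_i(y_i)$, where $W$ is any symmetric matrix, the $f_i$ are analytic, and $\theta$ is arbitrary;*
- *(b) $f$ is any analytic cost, and $\theta$ lies outside a Lebesgue null set determined by $f,D,\Lambda$.*

The proof consists of five propositions. The first two treat (5), the next two construct local supermartingales, and the last passes from local to global behaviour. Put $\mathcal V=\operatorname{ran}A\times\mathbb R^n$.

**Proposition 1.** *Let $A\succeq0$ satisfy (4). Then $\mathbb R^{2n}=\ker M\oplus\mathcal V$, the restriction of $M$ to $\mathcal V$ is Hurwitz, and*
$$
\mathbb E\|\Xi_k\zeta\|^2\le C\mathrm e^{-ck}\|\zeta\|^2\qquad(\zeta\in\mathcal V).
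$$

*Proof.* The range of $M$ lies in $\mathcal V$, and
$$
\ker M=\{(R^{-1}Bv,v):Av=0\}.
$$
If such a vector lies in $\mathcal V$, then $v^\top R^{-1}Bv=0$, so $v=0$. Counting dimensions gives the direct sum.

An eigenvector $(p,v)$ with eigenvalue $s\ne0$ has $v\neq0$ and
$$
(s^2R^{-1}+sR^{-1}B+A)v=0. \tag{6}
$$
Multiply by the conjugate transpose of $v$. The resulting quadratic equation has positive leading and linear coefficients and a nonnegative constant term. Hence $\operatorname{Re}s<0$.

Put $e=p-v$. An event of neuron $i$ adds $e_i(0,\mathbf 1_i)$ to $\zeta$. With $E_i=(0,\mathbf 1_i)(0,\mathbf 1_i)^\top$, the matrix $\Sigma(t)=\mathbb E\,\zeta(t)\zeta(t)^\top$ therefore satisfies
$$
\dot\Sigma=M\Sigma+\Sigma M^\top+\sum_ir_i\,\mathbb E[e_i^2]\,E_i. \tag{7}
$$
The key identity is that $\Sigma_*=\operatorname{diag}(A,R)$ satisfies
$$
M\Sigma_*+\Sigma_*M^\top=-\sum_i2r_i(r_i+d_i)E_i. \tag{8}
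$$
The range of $\Sigma_*$ is $\mathcal V$, so integrating (8) gives
$$
\Sigma_*=\sum_i2r_i(r_i+d_i)\int_0^\infty \mathrm e^{tM}E_i\,\mathrm e^{tM^\top}dt.
$$
Fix $T$ and let
$$
\tau=\max_i\frac1{2(r_i+d_i)}\int_0^T\mathbb E[e_i^2]\,dt.
$$
Variation of constants in (7) yields
$$
\int_0^T\Sigma\,dt\preceq C\|\zeta(0)\|^2I+\tau\Sigma_*,
$$
with $C$ independent of $T$. Evaluate both sides on $(\mathbf 1_i,-\mathbf 1_i)$ for a maximizing index $i$:
$$
2(r_i+d_i)\tau\le2C\|\zeta(0)\|^2+(A_{ii}+r_i)\tau.
$$
By (4), $\tau$ is bounded independently of $T$. Thus $\Sigma$ is integrable on $[0,\infty)$. Equation (7) is linear in $\Sigma$ with constant coefficients, so $\Sigma$ decays exponentially. Applying this to a basis of $\mathcal V$ makes the constants uniform. ∎

Let $\Pi$ denote the orthogonal projection onto the sum of the negative eigenspaces of $A$.

**Proposition 2.** *Suppose that $A$ consists of one block and has a negative eigenvalue. There are a seminorm $q$ on $\mathbb R^{2n}$ and $K>0$ such that:*

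1. *$q$ vanishes on every invariant subspace on which $\Pi p=0$;*
2. *for $j=1,2$, the function $H_j=\|\zeta\|^j-Kq(\zeta)^j$ satisfies $\mathbb EH_j(\Xi\zeta)\le H_j(\zeta)-c\|\zeta\|^j$.*

*Proof.* We first show that an invariant subspace $\mathcal U$ either contains $\mathcal V$ or lies in $\{p=v\}$.

Let $N$ be the matrix of (5) between events. The empty schedule shows that $\mathrm e^N\mathcal U=\mathcal U$. The eigenvalues of $N$ are real, so $N$ is a polynomial in $\mathrm e^N$ and preserves $\mathcal U$. Schedules with a single event at time $1$ show that each reset preserves $\mathcal U$.

Suppose that $p_i-v_i$ does not vanish identically on $\mathcal U$. The $i$th reset gives $(0,\mathbf 1_i)\in\mathcal U$, and applying $N$ gives $(A\mathbf 1_i,0)\in\mathcal U$. On this last vector, $p_j-v_j=A_{ji}$. By connectedness the same conclusions hold for every index, so $\mathcal U\supset\mathcal V$.

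In the other case the resets act trivially on $\mathcal U$. Then
$$
\|\Xi\zeta\|\le \mathrm e^{-\min_id_i}\|\zeta\|\qquad(\zeta\in\mathcal U). \tag{9}
$$

The symmetric matrix in (6) has a negative eigenvalue at $s=0$ and is positive definite for large real $s$. Hence $M$ has an eigenvalue $s>0$. Let $\xi$ be a real left eigenvector for it. For a fixed $\beta>0$ small enough for convergence, put
$$
q(\zeta)=\sum_{k\ge0}\beta^k\,\mathbb E|\xi^\top\Xi_k\zeta|.
$$
Since $\mathbb E[\xi^\top\Xi_{k+1}\zeta\mid\Xi_k]=\mathrm e^s\xi^\top\Xi_k\zeta$, we have
$$
\mathrm e^sq(\zeta)\le\mathbb Eq(\Xi\zeta)\le\beta^{-1}q(\zeta). \tag{10}
$$

An invariant subspace on which $\Pi p=0$ cannot contain $\mathcal V$, so it satisfies (9). Iterating the first inequality of (10) forces $q=0$ there. This proves 1).

By the second inequality of (10) and continuity in the event times, $\ker q$ is invariant. It does not contain $\mathcal V$, because $\xi^\top$ does not vanish on $\operatorname{ran}M$. So (9) holds on $\ker q$. By (10) and Jensen's inequality,
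$$
\mathbb EH_j(\Xi\zeta)-H_j(\zeta)\le\mathbb E\|\Xi\zeta\|^j-\|\zeta\|^j-K(\mathrm e^{js}-1)q(\zeta)^j.
$$
On the unit sphere, the sum of the first two terms on the right is negative near $\ker q$. For large $K$, the right-hand side is negative on the whole sphere. Compactness and homogeneity give 2). ∎

Now fix an arbitrary rest state $z^*$ of energy $\ell$. System (5) decouples over the blocks of $A$. Let $A_+$ collect the positive semidefinite blocks, with variables $\zeta^+=(p^+,v^+)$, and let $\zeta^-$ denote the other variables. Either group may be empty. Let $p_0$ be the projection of $p^+$ onto $\ker A_+$. It is constant along (5). We construct three auxiliary functions.

First, let $H_j$ now denote the sum of the functions of Proposition 2 over the blocks that have a negative eigenvalue. Then
$$
\mathbb E\Delta H_j\le-c\|\zeta^-\|^j+o(w^j). \tag{11}
$$

Second, put $\zeta_\perp=\zeta^+-(p_0,0)$ and $U=\sum_{k\ge0}\mathbb E\|\Xi_k\zeta_\perp\|^2$. By Proposition 1 this is a finite quadratic form, and $U\ge\|\zeta_\perp\|^2$. We have $(\Xi\zeta^+)_\perp=\Xi\zeta_\perp+O(\|p_0\|)$. So in one step of (5), the mean change of $U$ is at most $-\|\zeta_\perp\|^2+C\|p_0\|\|\zeta^+\|$. Hence
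$$
\mathbb E\Delta U\le-\tfrac12\|\zeta^+\|^2+C\|p_0\|^2+o(w^2). \tag{12}
$$

Third, apply the direct sum of Proposition 1 to $A_+$, restricting all matrices to its indices:
$$
\zeta^+=(R^{-1}B\bar v,\bar v)+\zeta',\qquad A_+\bar v=0,\quad\zeta'\in\mathcal V.
$$
Then $p_0$ is the projection of $R^{-1}B\bar v$ onto $\ker A_+$. Therefore $p_0^\top\bar v=\bar v^\top R^{-1}B\bar v\ge c\|p_0\|^2$. Define
$$
\chi=-\int_0^\infty(0,p_0)^\top\mathrm e^{tM}\zeta'\,dt,\qquad
\psi=L-\ell-\tfrac12(p^+)^\top A_+^\dagger p^++\chi.
$$
The quadratic form $\chi$ satisfies $|\chi|\le C\|p_0\|\|\zeta^+\|$. By Lemma 2,
$$
\Delta(\psi-\chi)=-\int_0^1p_0^\top v^+dt+O(\|\zeta^-\|^2)+o(w^2).
$$
Along (5), the integral has mean $p_0^\top\bar v+\int_0^1(0,p_0)^\top\mathrm e^{tM}\zeta'\,dt$. The second term equals the mean increment of $\chi$. Consequently,
$$
\begin{aligned}
\mathbb E\Delta\psi&\le-c\|p_0\|^2+C\|\zeta^-\|^2+o(w^2),\\
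|\Delta\psi|&\le C\|p_0\|\|\zeta^+\|+C\|\zeta^-\|^2+o(w^2).
\end{aligned} \tag{13}
$$

Let $\mathcal K_\ell$ be the largest invariant subset of $\{L\ge\ell\}$. It is closed and contains $\mathcal R_\ell$.

**Proposition 3.** *There is a continuous function $\Phi$ vanishing on $\mathcal R_\ell$ such that, in a neighbourhood of $\mathcal R_\ell$, we have $\mathbb E\Delta\Phi\le-cw^2$ everywhere and $\Phi\ge0$ on $\mathcal K_\ell$.*

*Proof.* For one point $z^*\in\mathcal R_\ell$, take
$$
\Phi=\psi+\varepsilon U+K_1\|p_0\|^2+K_2H_2.
$$
Choose $\varepsilon$ small and $K_2$ large. Since $\Delta\|p_0\|^2=o(w^2)$, estimates (11)–(13) give the drift inequality near $z^*$ for any fixed $K_1$. Choose $K_1$ so that
$$
\chi+\varepsilon U+K_1\|p_0\|^2\ge c\|\zeta^+\|^2.
$$
Nonnegativity then follows from two estimates, which we claim hold as $z\to z^*$ within $\mathcal K_\ell$:
$$
L-\ell\ge\tfrac12(p^+)^\top A_+^\dagger p^+-o(w^2),\qquad q=o(w). \tag{14}
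$$
Here $q$ is the seminorm of any block with a negative eigenvalue.

Let $z=(x,u)\in\mathcal K_\ell$. Part 2) of Lemma 2 and the monotonicity of $L$ along (1) give $L(\varphi_t(x))\ge\ell$ for all $t\geq0$. Thus, for each fixed $T$,
$$
L(x)-\ell\ge L(x)-L(\varphi_T(x))=\int_0^T\|\mathrm e^{-tA}p\|^2dt+o(w^2).
$$
Taking $T$ arbitrarily large proves the first estimate.

For the second, suppose that $F(x)\ne0$. Along $\varphi_t(x)$, Lemma 1 gives $\|\dot x\|\le-C\frac d{dt}(L-\ell)^{1-\nu}$ while the trajectory is near $x^*$. Hence it stays within $o(1)$ of $x^*$ forever, and on it $\dot p=-(A+o(1))p$. Fix $\delta>0$ and put
$$
\gamma=\|\Pi p\|^2-\delta^2\|p-\Pi p\|^2.
$$
If $x$ is close enough to $x^*$, then $\dot\gamma\ge c\gamma$ whenever $\gamma>0$. Since $p$ is bounded, $\gamma\le0$ initially. Therefore $\Pi p=o(w)$ on $\mathcal K_\ell$.

Now let $\bar\zeta$ be any limit of $\zeta/w$ along a sequence in $\mathcal K_\ell$ tending to $z^*$. Apply any finite sequence of schedules to these states. By invariance of $\mathcal K_\ell$ and Lemma 2, the corresponding image of $\bar\zeta$ under (5) has $\Pi p=0$. In each block, these images span an invariant subspace. Proposition 2 gives $q(\bar\zeta)=0$, which proves (14).

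Finally, cover $\mathcal R_\ell$ by finitely many of these neighbourhoods, with functions $\Phi_a$. Take a subordinate Lipschitz partition of unity $\pi_a$ near $\mathcal R_\ell$, and put $\Phi=\sum_a\pi_a\Phi_a$. We have $\Phi_a=L-\ell+O(w^2)$, $\Delta\pi_a=O(w)$ and $\sum_a\Delta\pi_a=0$. Therefore $\Delta\Phi=\sum_a\pi_a\Delta\Phi_a+O(w^3)$, and both properties persist. ∎

Finite length requires a drift of order $w$ rather than $w^2$. The usual Łojasiewicz transformation does not apply directly, because the energy may cross the level $\ell$ repeatedly. We use a transformation in two variables.

**Proposition 4.** *If $x^*$ is not split, there is a continuous function $V$ that vanishes at the rest states near $z^*$ and satisfies $\mathbb E\Delta V\le-cw$ near $z^*$.*

*Proof.* If $A_+$ is nonsingular or absent, then $p_0=0$ and $\sqrt U$ is a norm of $\zeta^+$. By Jensen's inequality it contracts in mean along (5). By (11), $V=\sqrt U+H_1$ works.

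Otherwise $A\succeq0$, and $\zeta^-$ is absent. With $\nu$ from Lemma 1, define for $a\in\mathbb R$ and $b\ge0$
$$
\phi(a,b)=\int_0^\infty\frac{a+b}{\sqrt{a^2+t^2}+b}\;t^{-\nu}dt.
$$
Write $s=\sqrt{a^2+t^2}$. The derivatives of the fraction with respect to $a$ and $b$ are
$$
\frac{t^2+b(s-a)}{s(s+b)^2}\qquad\text{and}\qquad\frac{s-a}{(s+b)^2}.
$$
Both lie in $(0,2/(s+b)]$, and the second decreases in $b$. Thus $\phi$ is continuous, homogeneous of degree $1-\nu$, concave in $b$, and $C^1$ away from the origin. With $\varrho=|a|+b$, compactness and homogeneity give
$$
c\varrho^{-\nu}\le\phi_a,\ \phi_b\le C\varrho^{-\nu}. \tag{15}
$$

Set
$$
a=K_1\psi,\qquad b=U+K_2\|p_0\|^2,\qquad V=\phi(a,b),
$$
with new constants $K_1,K_2\ge1$. At nearby rest states $a=b=0$. At other states, (12), (13) and (15) let us fix $K_1$ so that
$$
\phi_a\,\mathbb E\Delta a+\phi_b\,\mathbb E\Delta b\le-c_1\varrho^{-\nu}\|\zeta\|^2,\qquad
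|\Delta a|+|\Delta b|\le C_1\|\zeta\|^2.
$$
The constants $K_1,c_1,C_1$ do not depend on $K_2$, although the neighbourhood does.

We have $b\ge\max(\|\zeta\|^2,K_2\|p_0\|^2)$. So (13) gives $|\Delta a|\le(CK_2^{-1/2}+o(1))\varrho$. By concavity in $b$ and the mean value theorem in $a$,
$$
\Delta V\le\phi_a(a',b)\Delta a+\phi_b(a+\Delta a,b)\Delta b
$$
for some $a'$ between $a$ and $a+\Delta a$.

The gradient of $\phi$ is homogeneous, and it is uniformly continuous near $\{\varrho=1\}$. For large $K_2$, the two derivatives above therefore differ from their values at $(a,b)$ by at most $c_1\varrho^{-\nu}/(2C_1)$. Hence
$$
\mathbb E\Delta V\le-\tfrac12c_1\varrho^{-\nu}\|\zeta\|^2.
$$
Finally, $\varrho\le C(|L-\ell|+w^2)\le Cw^{1/\nu}$ by Lemma 1. ∎

**Proposition 5.** *Let $(j,\mathcal R_0)$ be either $(2,\mathcal R_\ell)$ or $(1,\{z^*\})$, and let $\mathcal K\supset\mathcal R_0$ be closed and invariant. Let $V$ be continuous and vanish on $\mathcal R_0$. Suppose that, near $\mathcal R_0$, we have $\mathbb E\Delta V\le-c_0w^j$ everywhere and $V\ge0$ on $\mathcal K$, where $c_0>0$. Then $\mathcal R_0$ has an open neighbourhood $\mathcal N$ such that, almost surely,*
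$$
\Omega\subset\mathcal K\ \text{ and }\ \Omega\cap\mathcal N\ne\emptyset
\quad\Longrightarrow\quad\sum_kw(z_k)^j<\infty.
$$

*Proof.* Take a small $\rho>0$. One step from the $\rho$-neighbourhood of $\mathcal R_0$ stays within distance $C\rho$ of $\mathcal R_0$.

There is $\varepsilon>0$ such that a path starting within $\rho/2$ accumulates $\sum w^j\ge\varepsilon$ before it reaches distance $\rho$. For $j=1$, this holds because the steps have size at most $Cw$. For $j=2$, the function $w$ is bounded below on the shell $\rho\le\operatorname{dist}(\cdot,\mathcal R_\ell)\le C\rho$, and it grows by at most a constant factor in one step.

By compactness, choose $\delta\in(0,\rho/2)$ so that $V\ge-c_0\varepsilon/4$ at all points that lie within $C\rho$ of $\mathcal R_0$ and within $C\delta$ of $\mathcal K$. Put
$$
\mathcal N=\{\operatorname{dist}(\cdot,\mathcal R_0)<\delta,\ V<c_0\varepsilon/4\}.
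$$
Start in $\mathcal N$. Let $\tau$ be the first $k$ with $\operatorname{dist}(z_k,\mathcal R_0)\ge\rho$ or $\operatorname{dist}(z_k,\mathcal K)\ge\delta$. Since $\mathcal K$ is invariant and the maps are uniformly Lipschitz, the lower bound for $V$ holds up to and including time $\tau$. Summing the drift inequality gives
$$
\mathbb E\sum_{k<\tau}w(z_k)^j\le\varepsilon/2.
$$
With probability at least $1/2$ the sum is less than $\varepsilon$. In that case either $\tau=\infty$ or $\operatorname{dist}(z_\tau,\mathcal K)\ge\delta$.

Now start anywhere. Let $\mathcal E_m$ be the event that $\sum_kw(z_k)^j<\infty$ or that $\operatorname{dist}(z_k,\mathcal K)\ge\delta$ for some $k\ge m$. By the Markov property,
$$
\mathbb P(\mathcal E_m\mid z_0,\dots,z_k)\ge\tfrac12\quad\text{whenever }k\ge m\text{ and }z_k\in\mathcal N.
$$
By Lévy's zero–one law [20], these probabilities tend almost surely to the indicator of $\mathcal E_m$. So almost surely every $\mathcal E_m$ occurs when $\Omega\cap\mathcal N\neq\emptyset$. If also $\Omega\subset\mathcal K$, then $\operatorname{dist}(z_k,\mathcal K)\to0$, and the sum must be finite. ∎

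*Proof of Theorem 1.* By Lemma 3, the nonempty compact set $\Omega$ is almost surely invariant. Let $(x,u)$ minimize $L$ on $\Omega$, with value $\ell$. By Lemma 2, $(\varphi_1(x),h(\varphi_1(x)))\in\Omega$. Since $L$ strictly decreases along nonconstant solutions of (1), $x$ is an equilibrium. Hence $\Omega$ meets $\mathcal R_\ell$, and $\Omega\subset\mathcal K_\ell$.

There are finitely many possible values of $\ell$. Propositions 3 and 5 therefore give $\sum_kw(z_k)^2<\infty$ almost surely. By Lemma 2, $w(z(t))\to0$. This proves 1) and shows that $\Omega\subset\mathcal R$.

Next apply Propositions 4 and 5, with $\mathcal K=\mathcal R$, at every rest state that is not split. Countably many of the resulting neighbourhoods cover all such states. So almost surely, if $\Omega$ contains one of these states, then
$$
\int_0^\infty\|\dot x\|\,dt\le C\sum_kw(z_k)<\infty.
$$
Since $\dot x\to0$, the limit points of $x(t)$ are those of $x(k)$. This proves 2).

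In case (a), the connected components of the graph of $W$ evolve independently. For each component, $A$ has a single block at every equilibrium, so no equilibrium of that component is split. Apply 1) and 2) to each component.

In case (b), Sard's theorem shows that almost every $\theta$ is a regular value of $x\mapsto Dx+\nabla f(g(\Lambda x))$. Then $A$ is nonsingular at every equilibrium, so none is split. ∎

**Remark 1.** By (6), the mean of (5) is a damped oscillator with masses $1/r_i$ and stiffness $A$. The matrix $\Sigma_*$ is its Gibbs covariance. At this covariance, the squared sampling error of neuron $i$ has mean $A_{ii}+r_i$. This is why only the diagonal of $A$ appears in (4).

### B. Convergence Rate

If $A$ is positive definite, its smallest eigenvalue $\mu$ is the convergence exponent of the slowest mode of (1) at $x^*$.

**Theorem 2.** *Let $x^*$ be an equilibrium with $\mu>0$ and $\kappa_i(x^*)\le0$ for all $i$. Put*
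$$
\eta=\frac\mu2\,\min_i\frac{r_i}{r_i+d_i}.
$$
*Almost surely on the event $x(t)\to x^*$, we have $\|x(t)-x^*\|=O(\mathrm e^{-\eta t})$. The probability of this event tends to one as $z(0)\to z^*$.*

*Proof.* Write $b_i=r_i+d_i$, and note that $2\eta\le\mu\le A_{ii}\le d_i$. Along (5), put $\xi=-A^{-1}p$ and $(X,Y)=\mathrm e^{\eta t}(\xi,v+\eta\xi)$. Define
$$
\tilde A=A-\eta R^{-1}(B-\eta I)\succeq\tfrac\mu2I,\qquad \Gamma=\eta R^{-1}(D-\eta I).
$$
Then $\tilde A+\Gamma=A-\eta I$. The mean of $(X,Y)$ evolves by
$$
\begin{pmatrix}0&I\\-R\tilde A&-(B-2\eta I)\end{pmatrix},
$$
which is Hurwitz by the argument used for (6). An event of neuron $i$ adds $-[(\tilde A+\Gamma)X+Y]_i$ to $Y_i$.

Identity (8) now holds for $\Sigma_*=\operatorname{diag}(\tilde A^{-1},R)$, with $b_i-2\eta$ in place of $b_i$. The proof of Proposition 1 thus gives exponential mean-square decay of $(X,Y)$, provided that
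$$
\big[(\tilde A+\Gamma)\tilde A^{-1}(\tilde A+\Gamma)\big]_{ii}+r_i<2(b_i-2\eta).
$$
The left side equals $A_{ii}+r_i-\eta+\Gamma_{ii}+\Gamma_{ii}^2(\tilde A^{-1})_{ii}$. It therefore suffices that
$$
3\eta+\Gamma_{ii}+2\Gamma_{ii}^2/\mu<b_i. \tag{16}
$$
Let $s=d_i/b_i\in(0,1)$. Then $\eta\le\mu(1-s)/2$, $0\le\Gamma_{ii}\le\mu s/2$ and $\mu\le sb_i$. So the left side of (16) is at most $b_is(3-2s+s^2)/2$. This is less than $b_i$, because
$$
2-s(3-2s+s^2)=(1-s)(2-s+s^2)>0.
$$

Hence $\mathbb E\|\Xi_T\zeta\|^2\le\frac12\mathrm e^{-2\eta T}\|\zeta\|^2$ for some integer $T$. By Lemma 2, $\mathrm e^{2\eta kT}\|\zeta(z_{kT})\|^2$ is a nonnegative supermartingale when stopped on leaving a small neighbourhood of $z^*$. Near $z^*$, the norm $\|\zeta\|$ is comparable to $\|z-z^*\|$.

The stopped supermartingale is almost surely bounded. By the maximal inequality, the exit probability tends to zero as $z(0)\to z^*$. This proves the second claim. If $x(t)\to x^*$, then almost surely $z(t)\to z^*$. Starting the supermartingale at each integer time proves the first claim. ∎

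### C. Sharpness of the Rate Condition

Growth of second moments would not rule out almost sure convergence. We construct a network that spreads the sampling noise over so many modes that the paths themselves are unstable.

**Theorem 3.** *Let $d,r>0$ and $\kappa>r+d$. There is a symmetric Hopfield network with a convex cost, a unique equilibrium, $d_i=d$ and $\kappa_i(x)\le\kappa$ for all $i,x$, which has the following property. If all $r_i=r$, then from every initial state other than the rest state, $x(t)$ almost surely does not converge.*

*Proof.* **Step 1: the network.** Let $n=2^m$. Enumerate $\{\pm m^{-1/2}\}^m$ as $a_1,\dots,a_n$, and put $G=[a_i^\top a_j]$. Then $G_{ii}=1$ and $G^2=(n/m)G$. A vector $\xi\in\operatorname{ran}G$ has the form $\xi_i=a_i^\top b$. The Cauchy–Schwarz inequality and the fourth moment of a sum of random signs give
$$
\max_i\xi_i^2\le\frac mn\|\xi\|^2,\qquad\sum_i\xi_i^4\le\frac3n\|\xi\|^4. \tag{17}
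$$
Take $\lambda_i=4$, $\theta=0$, $\tilde y=y-\frac12\mathbf 1$ and
$$
f=-\tfrac12\tilde y^\top W\tilde y,\qquad W=-\tfrac d2I-\big(\kappa-\tfrac d2\big)G.
$$
Then $\kappa_i(x)\le\kappa$ and $|\tilde y_i|\le|x_i|$. Multiplying the equilibrium equation $dx=W\tilde y$ by $\tilde y^\top$ shows that $x=0$ is its only solution. There $A=dI-W$ and $A_{ii}=d+\kappa$.

We will choose a large number $K$, and then a large $m$. The constants $c,C,\varepsilon,\gamma,c_0,C_0$ below depend only on $d,r,\kappa$. Constants $C_K$ may also depend on $K$.

**Step 2: growth in mean.** Put $e=h(x)-u$. Between events, $\dot e=-Au-de+O(\|z\|^2)$. An event of neuron $i$ replaces $(e_i,u_i)$ by $(0,u_i+e_i)$. Let
$$
Q=r\|e\|^2+u^\top Au-\varepsilon e^\top u.
$$
The generator $\mathcal A$ of (3) gives
$$
\mathcal AQ=r(\kappa-r-d)\|e\|^2+\varepsilon u^\top Au+\varepsilon(r+d)e^\top u+O(\|z\|^3).
$$
Fix $\varepsilon$ small. Since $\|h(x)\|\ge\frac d2\|\tilde y\|$, small $Q$ implies small $z$. Thus there is $\gamma>0$ such that, whenever $Q$ is below a threshold depending on $m$,
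$$
\mathcal AQ\ge2\gamma Q,\qquad\|x\|^2+\|e\|^2+\|u\|^2+u^\top Gu\le CQ. \tag{18}
$$

Start at a value $Q_0>0$ so small that (18) holds on $\{Q\le CKQ_0\}$. Put $Y(t)=\mathrm e^{-\gamma t}Q(t)/Q_0$. Let $\tau$ be the first time at which $Y\le\frac12$ or $Q\ge KQ_0$. Then $\tau\le\gamma^{-1}\log(2K)$ and $Q(\tau)\le CKQ_0$.

**Step 3: growth with probability independent of $K$.** Write $h=-\frac d2\tilde y+\xi$. Here $\xi\in\operatorname{ran}G$ and $\|\xi\|^2\le\|h\|^2\le CQ$. Let $\alpha_i=\max(|u_i(0)|,d|x_i(0)|)$. Let $\beta_i(t)$ be the maximum of $|\xi_i|$ over the time $t$ and the earlier events of neuron $i$.

Between events $dx_i$ moves toward $u_i$, and each new sample has modulus at most $\frac d2|x_i|+|\xi_i|$. Induction over the events gives
$$
\max(|u_i|,d|x_i|)\le\max(\alpha_i,2\beta_i),\qquad|e_i|\le C(\alpha_i+\beta_i). \tag{19}
$$
Also $\sum_i\alpha_i^2\le CQ_0$. For $t<\tau$, (17) gives $\beta_i^2\le CK(m/n)Q_0$, which is at most $Q_0$ for large $m$. Bounding the maximum in $\beta_i^4$ by a sum over events, which occur at rate $r$, we also get
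$$
\mathbb E\Big[\sum_i\beta_i(t)^4;\ t<\tau\Big]\le C_KQ_0^2/n.
$$

An event of neuron $i$ would change $Q$ by an amount $J_i$ with
$$
|J_i|\le C(\alpha_i+\beta_i)\big(|e_i|+|u_i|+|(Gu)_i|\big).
$$
By (17) and (18), $(Gu)_i^2\le CQ$ and $\sum_i(Gu)_i^4\le CnQ^2/m^2$. Therefore, before $\tau$,
$$
|J_i|\le C\sqrt{Q_0Q},\qquad\sum_iJ_i^2\le CQ_0Q+CQ_0^2Z,
$$
where $Z=Q_0^{-2}\sum_i\beta_i^2(Gu)_i^2$. The Cauchy–Schwarz inequality gives $\mathbb E[Z(t);t<\tau]\le C_K/m$.

Thus $Y$ has drift at least $\gamma Y$. Its possible jumps are at most $C\sqrt Y$ in size, and their squares sum to at most $C(Y+Z)$. For a large constant $C_0$, all jumps are at most $(Y+C_0)/2$, and the drift of $1/(Y+C_0)$ is at most
$$
-\frac{\gamma Y}{(Y+C_0)^2}+\frac{C(Y+Z)}{(Y+C_0)^3}\le CZ.
$$
Dynkin's formula yields
$$
\frac{\mathbb P(Y(\tau)\le\frac12)}{C_0+\frac12}\le\frac1{C_0+1}+\frac{C_K}m.
$$
For $m$ large in terms of $K$, it follows that
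$$
\mathbb P\big(Q(\tau)\ge KQ_0\big)\ge c_0>0. \tag{20}
$$

**Step 4: the loss when growth fails.** Suppose that $Q(\tau)\le s^2Q_0$, where $s$ is below a small constant. Then $\tau$ is an event of some neuron $i$. Let $u_i$ denote its held value just before $\tau$. Since $h$ does not jump, $e_i(\tau-)^2\le C(Q(\tau)+u_i^2)$. Hence
$$
\tfrac12\mathrm e^{\gamma\tau}Q_0\le Q(\tau-)\le C\big(Q(\tau)+u_i^2\big).
$$
So $u_i^2\ge c\,\mathrm e^{\gamma\tau}Q_0$. For large $m$, (19) then forces $\alpha_i^2\ge c\,\mathrm e^{\gamma\tau}Q_0$. Thus $\tau\le C$, and $i$ belongs to a set of at most $C$ neurons determined by the initial state. Moreover, (18) gives $|x_i/u_i|\le Cs$ at this event.

While $u_i\neq0$ is held, the ratio $\varrho=x_i/u_i$ solves $\dot\varrho=1-d\varrho$. It therefore spends time $O(s)$ in $[-Cs,Cs]$ during each holding interval. The expected number of relevant intervals is bounded, and events occur at rate $r$. Consequently,
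$$
\mathbb P\big(Q(\tau)\le s^2Q_0\big)\le Cs. \tag{21}
$$

**Step 5: conclusion.** By (20) and (21),
$$
\mathbb E\log\big(Q(\tau)/Q_0\big)\ge c_0\log K-C.
$$
Fix $K$ so that the right side is at least $1$, and then fix $m$. The logarithm has a uniformly bounded second moment. These bounds hold for all initial states with $0<Q_0\le\delta$, for some $\delta>0$.

The state almost surely never reaches $0$. Indeed, the flow between events is linear and invertible. An event can produce $z=0$ only if $x=0$ at that instant, which happens at most once along each nonzero flow line.

From any integer time, repeat the stopping procedure as long as its starting value satisfies $Q\le\delta$. If this continued forever, the strong law for martingales would give $\log Q\to+\infty$, a contradiction. So almost surely $Q>\delta$ at arbitrarily late times.

If $x(t)$ converged, then $u$ and $\dot x$ would converge too, and $z(t)$ would tend to the rest state. Hence $x(t)$ almost surely does not converge. ∎

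## IV. Discrete-time Monitoring

Neuron $i$ needs the outputs of its neighbours only when its own clock rings. It can request them at that moment. Alternatively, each neuron $j$ can broadcast the pair $(x_j,u_j)$ at time zero and at its own events. Its neighbours then know that, until its next broadcast,
$$
x_j(t)=\frac{u_j}{d_j}+\Big(x_j(t^j_k)-\frac{u_j}{d_j}\Big)\mathrm e^{-d_j(t-t^j_k)}.
$$
This is the state formula of [1], but here no triggering time has to be predicted or revised.

The number of events in $(0,T]$ is Poisson with mean $T\sum_ir_i$. So Zeno behaviour, meaning infinitely many events in finite time, is almost surely absent for every initial state. There is no deterministic lower bound on individual inter-event times.

## V. Examples

**Example 1.** Both numerical examples of [1] fall under case (a) of Theorem 1, with $d_i=\lambda_i=1$. In the first, $\partial^2f/\partial y_i^2=-2$. In the second, $\partial^2f/\partial y_i^2=9y_i^2-6y_i-2\le1$ on $[0,1]$. Hence $\kappa_i\le\frac14<d_i$ in both. Both networks are almost surely convergent with finite length for all positive rates.

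**Example 2.** Consider $n\ge2$ mutually inhibiting neurons with
$$
d_i=1,\qquad\lambda_i=4,\qquad f(y)=\tfrac12\sum_{i<j}y_iy_j,\qquad\theta_i=\frac{n-1}4.
$$
The energy is strictly convex in $y$, and the unique equilibrium is $x^*=0$. There $A=\frac12(I+\mathbf 1\mathbf 1^\top)$ and $\mu=\frac12$. With independent clocks of rate $1$, Theorems 1 and 2 give $\|x(t)\|=O(\mathrm e^{-t/8})$ almost surely, for every $n$ and every initial state.

Suppose instead that all neurons share one clock. A holding interval of length $T$ multiplies the linearized mode $\mathbf 1$ by
$$
1-\frac{n+1}2\big(1-\mathrm e^{-T}\big).
$$
Periodic sampling is then unstable unless $1-\mathrm e^{-T}\le4/(n+1)$. For large $n$, this requires about $n/4$ samples per neuron per unit time.

For a shared Poisson clock of rate $1$, the variable $1-\mathrm e^{-T}$ is uniform on $(0,1)$. The mean logarithm of the modulus of the multiplier is
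$$
\frac{n-1}{n+1}\log\frac{n-1}2-1,
$$
which is positive for $n\ge9$. So the linearization is almost surely unstable, and independence of the clocks cannot be dropped from Proposition 1.

## VI. Conclusion

Independent Poisson clocks can replace the triggering rule in the sampled network of [1]. Under condition (2), every analytic network almost surely approaches its equilibrium set. Symmetric Hopfield networks, and analytic networks with generic input, also converge with finite length. The threshold is sharp over the class of Hopfield networks, and it imposes no restriction when self-inhibition is absent.

Several questions remain open. We have not treated equality in (2), or finite length when all limit points are split. Theorem 1 does not bound the duration of the transient, and it does not assert that the limit is a local minimum. It would also be useful to know which other clock distributions give a condition independent of the coupling.
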